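# Drift Bounds in Stochastic Control: Converse Theorems on General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Cogill and Lall showed that the average cost of a Markov chain lies between the infimum and the supremum of $c+Ph-h$, provided the drift of $|h|^{1+\epsilon}$ is bounded above. We replace this hypothesis by a weaker one-step condition and prove converses.

Suppose the chain has an invariant probability under which the cost is integrable. The state space is arbitrary and irreducibility is not assumed. For test functions with integrable drift, and up to a null set of states, the new condition is equivalent to $E|h(X_t)|=o(t)$. Outside a null set, a single test function satisfying it brings both bounds arbitrarily close to the true cost. Under ergodicity and a minorization condition, both bounds can be made exact.

For decision processes with finitely many actions and costs with integrable negative part, we identify the best lower bound that the method can give. For nonnegative costs and test functions we also give a validity test that covers all policies at once, and we apply it to a multiclass queue.

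## 1 Introduction

The average cost of a Markov chain on a large state space can seldom be computed, but it can often be bounded. One chooses a test function $h$, adds its expected one-step change to the cost, and takes the extreme values of the sum. If $h$ is unbounded, the resulting bounds may be false, so a side condition is needed. This paper asks which side condition to use and how good the bounds can then be.

Theorem 1 of Cogill and Lall [4] requires the drift of $|h|^{1+\epsilon}$ to be bounded above. This can exclude every accurate test function, even for a positive recurrent chain with bounded cost. We require only that some superlinear function of $|h|$ lie below a function whose drift is bounded above. That this suffices is easy to see. Our main result is the converse. For chains with an invariant probability and an integrable cost, and up to null sets, the condition admits every test function with integrable drift and $E|h(X_t)|=o(t)$, and it admits test functions of arbitrary accuracy. This covers chains with no regeneration structure, such as deterministic systems and recursions driven by discrete noise.

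Without an invariant probability, or in the presence of control, the method can fall short of the true cost. For finite action sets and costs with integrable negative part, we determine its best lower bound exactly, as the value of an optimal stopping problem.

### 1.1 Prior Work

The finite state bounds go back to Odoni [15]. One-sided bounds on general spaces follow from the comparison theorem [13, Theorem 14.2.2], and Glynn and Zeevi [7] develop related bounds for stationary expectations. The condition $E|h(X_t)|=o(t)$ is classical [1], but it involves a limit along the chain and is not a one-step condition.

The closest work is that of Bahari Kordabad, Majumdar, Sathiyanarayana and Soudjani [2]. They give one-step certificates on countable state spaces, using a reference state and a Doob transform of the killed chain. They prove that these certificates establish every valid bound when the chain is irreducible and positive recurrent and the cost is integrable. They leave general state spaces and controlled chains open. Theorem 1(d) below gives exact certificates for a class of general state chains that contains theirs. Parts (b) and (c) dispense with irreducibility, and Section 2.2 treats control.

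Several of our tools are classical.

- The recursion in Lemma 2 is the filling scheme of Chacon and Ornstein [3], and its finiteness is proved by the argument of Hopf's maximal lemma [11].
- Lemma 3 adapts the de la Vallée Poussin construction to the drift of a function that need not be integrable.
- For ergodic measure-preserving maps, the existence of $h$ with $c+Ph-h$ uniformly close to a constant is known from Kochergin [10]. Theorem 1(c) treats Markov kernels and also supplies the one-step side condition.
- Solving Poisson's equation through a minorization is standard [6, 14]. See [5] for the countable case.
- The ratio in Theorem 4 is an undiscounted relative of the Gittins index and its restart interpretation [9].
- Corollary 5 uses Borkar's occupation measure argument for near-monotone costs [1]. It is close to known linear programming duality results [8, 16].

For quadratic test functions in queueing networks, Kumar and Meyn [12] obtained performance bounds from finiteness of the first moment. Theorem 6 is in the same spirit.

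### 1.2 Preliminaries

The state space $\mathcal X$ is an arbitrary measurable space, the action set $\mathcal U$ is finite, and the cost $c(x,u)$ is real-valued. All sets and functions are measurable. We write
$$P_uf(x)=E[f(X_{t+1})\mid X_t=x,\ U_t=u].$$
A policy $\gamma$ may be randomized and may depend on the history. The lower and upper limits of
$$\frac1t\sum_{k=0}^{t-1}E_x^\gamma\,c(X_k,U_k)$$
are denoted by $J^-(\gamma,x)$ and $J^+(\gamma,x)$. Without control we drop $u$ and $\gamma$. A set $F$ is *absorbing* if $P_u1_F=1$ on $F$ for every $u$. The process may be restricted to any such set.

Suppose that an uncontrolled chain has an invariant probability $\pi$. A set is *full* if its $\pi$-measure is one. Every full set $G$ contains the full absorbing set
$$\{x:P^t1_G(x)=1\text{ for all }t\ge0\}.$$
Hence countably many relations that hold almost everywhere (a.e.) hold everywhere on some full absorbing set.

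The sets $A$ with $P1_A=1_A$ a.e. form a $\sigma$-field $\mathcal I$, which contains the absorbing sets. For $f\in L^1(\pi)$ put $\bar f=E_\pi[f\mid\mathcal I]$. Then $\overline{Pf}=\bar f$, and the ergodic theorem for Markov operators [11] states that
$$\frac1t\sum_{k=0}^{t-1}P^kf\longrightarrow\bar f\quad\text{a.e.}\tag{1}$$
Thus $\bar c(x)$ is the average cost from almost every $x$. We call $\pi$ *ergodic* if every set in $\mathcal I$ has measure zero or one. In that case $\bar c=\pi(c)$.

## 2 Bounds on Average Cost and Their Converses

We begin with a fixed chain, and then turn to lower bounds that hold for all policies.

### 2.1 Chains Without Control

A *guard* for a real function $h$ is a function $V$ with values in $[0,\infty)$ such that
$$PV\le V+M\qquad\text{and}\qquad\Phi(|h|)\le V,\tag{2}$$
for some constant $M\ge0$ and some nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(r)/r\to\infty$. The hypothesis of [4] is the special case $\Phi(r)=r^{1+\epsilon}$, $V=\Phi(|h|)$. Set
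$$\beta_l=\inf_x\{c+Ph-h\},\qquad\beta_u=\sup_x\{c+Ph-h\}.$$
When we work on an absorbing set, these extrema and the inequalities (2) refer to that set.

**Theorem 1.**

*(a) If $h$ has a guard, then $P^t|h|(x)/t\to0$ for every $x$. Moreover $\beta_l\le J^-(x)$ if $\beta_l$ is finite, and $J^+(x)\le\beta_u$ if $\beta_u$ is finite.*

*For the remaining parts, let $\pi$ be an invariant probability and let $c\in L^1(\pi)$.*

*(b) Suppose $P|h|<\infty$ a.e. and $Ph-h\in L^1(\pi)$. Then $h$ has a guard on some full absorbing set if and only if $P^t|h|/t\to0$ a.e.*

*(c) For every $\delta>0$ there are a full absorbing set $F$ and a function $h$ with a guard on $F$ such that*
$$|c+Ph-h-\bar c|\le\delta\quad\text{everywhere on }F.$$
*In particular, if $\pi$ is ergodic, then $\pi(c)-\delta\le\beta_l\le\beta_u\le\pi(c)+\delta$.*

*(d) Suppose $\pi$ is ergodic and $P^m(x,\cdot)\ge s(x)\nu(\cdot)$ for all $x$, where $m\ge1$, $\nu$ is a probability, $s\ge0$ and $\pi(s)>0$. Then (c) holds with $\delta=0$.*

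The drift in (b) is automatically integrable when both bounds are finite. If $\pi$ is not ergodic, we still have $\bar c(X_1)=\bar c(X_0)$ almost surely under $\pi$. The set $F$ in (c) can therefore be chosen so that each level set of $\bar c$ in $F$ is absorbing, and (a) applies on each level set.

The hypotheses of (d) hold for every $\psi$-irreducible chain with an invariant probability on a countably generated space [13, Chapters 5 and 10]. For an irreducible countable chain, the only full set is $\mathcal X$.

The proof rests on two lemmas, in which $\pi$ is an invariant probability. Call $w\ge0$ *balanced* if $w$ and $Pw$ are finite a.e., $Pw-w\in L^1(\pi)$, and $\pi(Pw-w)\le0$. The function $w$ itself need not be integrable. A sum of two balanced functions is balanced.

**Lemma 2.** *Let $f\in L^1(\pi)$ be real-valued, with $\bar f<0$ a.e. Then there is a balanced $W$ with $W=(f+PW)^+$.*

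**Proof.** Put $W_0=0$ and $W_{n+1}=(f+PW_n)^+$. These functions are integrable and increase with $n$. By monotone convergence, their limit satisfies $W=(f+PW)^+$. Where $W$ is finite, so is $PW$. Hence $\{W<\infty\}$ is absorbing, and its complement $A$ belongs to $\mathcal I$.

Let $B_n=\{W_{n+1}>0\}$. Then, a.e.,
$$f1_{B_n}=W_{n+1}-1_{B_n}PW_n\ge W_n-PW_n.\tag{3}$$
The right side has integral zero over $A$. Since $A\cap B_n$ increases to $A$, we obtain $\int_A\bar f\,d\pi=\int_Af\,d\pi\ge0$. Therefore $\pi(A)=0$.

By (3), the functions $PW_n-W_n+f^+$ are nonnegative, and each has integral $\pi(f^+)$. Fatou's lemma shows that $PW-W$ is integrable with $\pi(PW-W)\le0$. ■

**Lemma 3.** *Every balanced function has a guard on a full absorbing set.*

**Proof.** Let $w$ be balanced and put $d=Pw-w$. For $K>0$ let
$$w_K=(w-K)^+,\qquad d_K=Pw_K-w_K.$$
Since $w-w_K$ is bounded, $d_K$ is integrable and $\overline{d_K}=\bar d$. Jensen's inequality gives
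$$d_K\ge(Pw-K)^+-(w-K)^+\ge-d^-.$$
Also $d_K\to0$ as $K\to\infty$ wherever $w$ and $Pw$ are finite. By dominated convergence,
$$\pi(|d_K|)=\pi(d)+2\pi(d_K^-)\le2\pi(d_K^-)\longrightarrow0.$$
As $\pi(|\bar d|)\le\pi(|d_K|)$, it follows that $\bar d=0$. Thus $\overline{d_K}=0$ for every $K$.

Choose $K_n\ge n$ with $\pi(|d_{K_n}|)\le2^{-n}$, and define
$$\Phi(r)=\sum_{n\ge1}(r-K_n)^+,\qquad D=\sum_{n\ge1}d_{K_n}.$$
The function $\Phi$ is finite and nondecreasing, and $\Phi(r)/r\to\infty$. The series for $D$ converges absolutely a.e. and in $L^1(\pi)$, so $\bar D=0$. Monotone convergence gives $P\Phi(w)=\Phi(w)+D$ a.e.

Apply Lemma 2 to $f=D-1$. It gives $W\ge0$, finite a.e., with $PW\le W-D+1$. Then $V=\Phi(w)+W$ satisfies $\Phi(w)\le V<\infty$ and $PV\le V+1$ a.e. These relations hold everywhere on a full absorbing set. ■

**Proof of Theorem 1.**

*(a)* For each $\eta>0$ there is a constant $K_\eta$ with
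$$r\le K_\eta+\eta\Phi(r)\quad\text{for all }r\ge0.\tag{4}$$
Iterating (2) gives $P^tV\le V+tM$, so
$$P^t|h|\le K_\eta+\eta(V+tM).$$
Since $\eta$ is arbitrary, $P^t|h|/t\to0$.

If $\beta_l$ is finite, then $c\ge\beta_l+h-Ph$, and the right side is integrable under each $P^k(x,\cdot)$. Thus the expected costs exist in $(-\infty,\infty]$, and
$$\frac1t\sum_{k=0}^{t-1}P^kc\ge\beta_l+\frac{h-P^th}{t}.$$
This proves the lower bound. Replacing $(c,h)$ by $(-c,-h)$ proves the upper bound.

*(b)* One direction follows from (a). For the other, let $d=P|h|-|h|$. Then $d\ge-|Ph-h|$, so $d\wedge K$ is integrable for each positive integer $K$. By induction,
$$P^t|h|\ge|h|+\sum_{k=0}^{t-1}P^k(d\wedge K)\quad\text{a.e.}$$
Dividing by $t$ and using (1) gives $\overline{d\wedge K}\le0$. Hence $\pi(d\wedge K)\le0$. Letting $K\to\infty$ shows that $d$ is integrable with $\pi(d)\le0$. So $|h|$ is balanced, and Lemma 3 applies.

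*(c)* Let $f=c-\bar c$. Lemma 2 provides balanced functions with
$$W_+=(f-\delta+PW_+)^+,\qquad W_-=(-f-\delta+PW_-)^+.$$
We work on a full absorbing set on which $W_\pm$ and $PW_\pm$ are finite. The function
$$\theta(r)=(r-\delta)^+-(-r-\delta)^+$$
is continuous and nondecreasing, and $|\theta(r)-r|\le\delta$. Define the monotone operator $Tg=\theta(f+Pg)$. If $-W_-\le g\le W_+$, then
$$-W_-=-(-f-\delta+PW_-)^+\le Tg\le(f-\delta+PW_+)^+=W_+.$$
Consequently $T^nW_+$ decreases to a function $h$ with $-W_-\le h\le W_+$. Dominated convergence gives $h=\theta(f+Ph)$, and so $|f+Ph-h|\le\delta$.

Finally, $|h|\le W_++W_-$. The guard that Lemma 3 supplies for this sum is also a guard for $h$.

*(d)* Let $R=\sum_{k\ge0}2^{-k-1}P^k$, so that
$$2R=I+PR=I+RP.\tag{5}$$
Replace $s$ by $2^{-m-1}s$. Then $Q(x,\cdot)=R(x,\cdot)-s(x)\nu(\cdot)$ is a nonnegative kernel. We first verify that
$$\pi=\pi(s)\sum_{n\ge0}\nu Q^n.\tag{6}$$

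Iterating $\pi=\pi Q+\pi(s)\nu$ shows that the right side of (6) is at most $\pi$. The difference $\xi$ is a nonnegative measure with $\xi\le\pi$ and $\xi Q=\xi$. Comparing total masses gives $\xi(s)=0$. Hence $\xi R=\xi$, and (5) gives $\xi P=\xi$. Integrating (1) for the bounded function $s$ against $\xi$ now yields $0=\xi(s)=\xi(\mathcal X)\pi(s)$. So $\xi=0$, which proves (6).

For a real-valued integrable $g\ge0$, let $v=\sum_{n\ge0}Q^ng$. By (6), $\nu(v)=\pi(g)/\pi(s)<\infty$. On $\{v<\infty\}$ we have
$$Rv=v-g+s\,\nu(v)<\infty,$$
so this set is absorbing. It has $\nu$-measure one and $\pi\ge\pi(s)\nu$, so by ergodicity it is full. Put $w_g=Rv$. By (5), on this set,
$$Pw_g-w_g=Rv-v=-g+s\,\frac{\pi(g)}{\pi(s)}.$$
Thus $w_g$ is balanced.

Now take $f=c-\pi(c)$ and $h=w_{f^+}-w_{f^-}$. Since $\pi(f^+)=\pi(f^-)$, we get $c+Ph-h=\pi(c)$ a.e. Lemma 3, applied to $w_{f^+}+w_{f^-}$, supplies the guard. ■

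For $h$ bounded below and satisfying the assumptions of (b), a guard is necessary for the bounds to hold a.e. for all integrable costs. Indeed, the cost $c=h-Ph$ gives $\beta_l=\beta_u=0$, and these bounds are correct a.e. exactly when $P^th/t\to0$ a.e.

Three examples show what has been gained and what cannot be improved.

*The condition of [4] may give no useful lower bound.* On $\mathbb Z_+$, let each $n\ge1$ move to $n-1$, and let $0$ move to $n\ge2$ with probability proportional to $(n\log n)^{-2}$. This chain is irreducible and positive recurrent, so $c=1_{\{0\}}$ has positive average cost. If $\beta_l>0$, then $h(n)\le h(0)-n\beta_l$, and $P|h|^{1+\epsilon}(0)=\infty$ for every $\epsilon>0$. Thus [4] gives at best the trivial bound zero, whereas (d) is exact.

*A separate function $V$ is needed.* From state $0$, with probability $2^{-n}$ for $n\ge1$, let the chain traverse a path $(n,1),\dots,(n,2n)$ and return to $0$. The cost is $1$ on the first half of each path, $-1$ on the second half, and $0$ at state $0$. The average cost is zero.

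Suppose $-1<\beta_l\le\beta_u<1$. Then
$$h(n,n+1)\le h(0)-n(1+\beta_l),\qquad 1-\beta_u\le h(n,n)-h(n,n+1)\le1-\beta_l.$$
So $|h|$ makes deterministic upward steps of size at least $1-\beta_u$ at arbitrarily high levels. The drift of $\Phi(|h|)$ is then unbounded above for every convex superlinear $\Phi$. Merely replacing the power in [4] by such a $\Phi$ therefore leaves $\beta_u-\beta_l\ge1$ for every admissible $h$.

*One cannot take $\delta=0$ in (c).* Consider $x\mapsto2x\bmod1$ with Lebesgue measure and $c=1_{[1/2,1)}$. An exact $h$ would give
$$\sum_{k<t}c(X_k)-t/2=h(X_0)-h(X_t).$$
The right side is tight under $\pi$. This contradicts the central limit theorem for binary digits.

### 2.2 Chains With Control

In this subsection we assume that $E_x^\gamma c^-(X_t,U_t)<\infty$ for all $x$, $\gamma$ and $t$. No invariant probability is assumed.

A *lower certificate at $x$* is a real function $h$ on an absorbing set $F\ni x$ such that $h^+$ has a guard valid for every action. That is, $\Phi(h^+)\le V$ and $P_uV\le V+M$ on $F$ for all $u$. Every $h$ that is bounded above qualifies. The associated bound is
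$$\beta_l(h)=\inf_{y\in F,\,u\in\mathcal U}\{c(y,u)+P_uh(y)-h(y)\}.$$
For $K\ge0$ define
$$J_K(x)=\inf_{\gamma,\tau}\frac{K+E_x^\gamma\sum_{k<\tau}c(X_k,U_k)}{E_x^\gamma\tau},\qquad J_\infty(x)=\sup_{K\ge0}J_K(x),$$
where $\tau\ge1$ ranges over bounded stopping times. The ratio is the average cost of running $\gamma$ until $\tau$, paying $K$ to reset the state to $x$, and repeating.

**Theorem 4.** *For every $x$,*
$$\sup\{\beta_l(h):h\text{ is a lower certificate at }x\}=J_\infty(x)\le\inf_\gamma J^-(\gamma,x).$$
*If $J_K(x)>-\infty$, then $J_K(x)$ is the maximum of $\beta_l(h)$ over the certificates with $\sup h-h(x)\le K$.*

**Proof.** The inequality follows by taking $\tau=t$ and letting $t\to\infty$.

For real $\beta$, let $W_0=0$ and
$$W_{n+1}=\max\Big\{0,\ \max_u\big(\beta-c(\cdot,u)+P_uW_n\big)\Big\}.\tag{7}$$
By finite-horizon dynamic programming, $W_n(x)$ is the largest value of $E_x^\gamma\sum_{k<\tau}(\beta-c(X_k,U_k))$ over policies and stopping times $0\le\tau\le n$. Measurable maximizers exist because $\mathcal U$ is finite. The increasing limit $W$ is a fixed point of (7), and
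$$W(x)\le K\iff\beta\le J_K(x).\tag{8}$$

If $\beta=J_K(x)$ is finite, then $F=\{W<\infty\}$ is absorbing and contains $x$. On $F$, the function $h=-W$ satisfies $\beta_l(h)\ge\beta$ and $\sup h-h(x)\le K$.

Conversely, suppose that $\sup h-h(x)\le K$ and that $\beta=\beta_l(h)$ is finite. Then $w=\sup h-h$ is nonnegative, and $w\ge\beta-c+P_uw$ for all $u$. Induction gives $W_n\le w$ on the domain of $h$. By (8), $\beta\le J_K(x)$.

Finally, let $h$ be any lower certificate. By (4), $h-\eta V$ is bounded above for every $\eta>0$. Therefore
$$\beta_l(h)-\eta M\le\beta_l(h-\eta V)\le J_\infty(x).$$
Letting $\eta\to0$ completes the proof. ■

The method thus reaches the optimal cost exactly when the benefit of a reset vanishes as its price grows. This can fail. For simple symmetric random walk on $\mathbb Z$ with $c(x)=\operatorname{sign}(x)$, the average cost is zero. Start at $0$, and let $\tau$ be the first positive time at which $X_t\ge0$, truncated at $n$. The accumulated cost is $1-\tau$, and $E\tau\to\infty$ with $n$. Hence $J_\infty(0)=-1$. In particular, recurrence cannot replace the invariant probability in Theorem 1(c).

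There is no such loss in the following standard class of models. Write $J^*=\inf_{x,\gamma}J^-(\gamma,x)$.

**Corollary 5.** *Let $\mathcal X$ be a locally compact separable metric space with its Borel sets. Suppose each $P_u$ maps bounded continuous functions to continuous functions, and $c\ge0$ is lower semicontinuous. Suppose also that $\{x:\min_uc(x,u)<b\}$ is relatively compact for every $b<J^*$. Then for every $\beta<J^*$ there is a real function $h\le0$ on all of $\mathcal X$ with $\beta_l(h)\ge\beta$.*

**Proof.** It suffices to show that the limit $W$ of (7) is finite everywhere. Suppose $W(x)=\infty$. Then there are policies and bounded stopping times $\tau_n$ with $E\sum_{k<\tau_n}(\beta-c)\ge n$. Since $c\ge0$, we have $E\tau_n\to\infty$.

Let $\lambda_n$ be the expected state-action occupation measure before $\tau_n$, divided by $E\tau_n$. For bounded $\varphi$,
$$\lambda_n(c)\le\beta,\qquad|\lambda_n(P_u\varphi-\varphi)|\le\frac{2\|\varphi\|_\infty}{E\tau_n}.$$
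Pass to a subsequence converging vaguely to a measure $\lambda$ of mass $a\le1$. For continuous $\varphi\ge0$ with compact support,
$$\lambda(P_u\varphi)\le\liminf_n\lambda_n(P_u\varphi)=\lambda(\varphi).$$
So the image of $\lambda$ under one transition is dominated by its state marginal. The two measures have the same mass and hence coincide.

If $a>0$, then $\lambda/a$ is a stationary state-action law of a randomized stationary policy. Fatou's lemma gives $\lambda(c)/a\ge J^*$.

Fix $b\in(\beta,J^*)$. Choose continuous compactly supported functions $0\le\chi_j\uparrow1$ that equal one on $\{\min_uc<b\}$. Integrate $c\ge\chi_jc+b(1-\chi_j)$ against $\lambda_n$, and let first $n$ and then $j$ tend to infinity. This gives
$$\beta\ge\lambda(c)+b(1-a)\ge b,$$
a contradiction. ■

Given a particular $h$, a guard valid for every action may not exist, because some actions destabilize the system. The next result needs no stability estimate.

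**Theorem 6.** *Let $c\ge0$ and $h\ge0$, with $P_uh<\infty$ and $c+P_uh-h\ge\beta$ for all states and actions, where $\beta$ is real. Assume that:*

*(i) for every $\epsilon>0$, $h$ is bounded on $\{x:\min_uc(x,u)<\beta-\epsilon\}$;*

*(ii) for some $M\ge0$ and some nondecreasing, convex, continuously differentiable $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi'(r)\to\infty$,*
$$P_u\Phi(h)\le\Phi(\max\{h,P_uh\})+M(1+c)\quad\text{for all states and actions.}$$

*Then $\beta\le J_\infty(x)\le J^-(\gamma,x)$ for every $x$ and every policy $\gamma$. Condition (ii) holds whenever*
$$P_u(h^2)-(P_uh)^2\le M(1+c)(1+P_uh).\tag{9}$$

**Proof.** Fix $\epsilon>0$, and let $r_0\ge0$ bound $h$ on the set in (i). For $\eta>0$ define
$$\psi(r)=\int_0^r(1-\eta\Phi'(s))^+\,ds.$$
This function is bounded and nondecreasing. For $z\ge0$ put $\eta_z=\min\{\eta,1/\Phi'(z)\}$, with $1/0=\infty$. Then $\psi'\le1-\eta_z\Phi'$ to the left of $z$, and $\psi'\ge1-\eta_z\Phi'$ to the right. Integration gives
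$$\psi(r)-\psi(z)\ge r-z-\eta_z\big(\Phi(r)-\Phi(z)\big)\quad\text{for all }r\ge0.$$
Take $z=\max\{h(x),P_uh(x)\}$ and $r=h(X_1)$. Taking expectations and using (ii),
$$e:=c+P_u\psi(h)-\psi(h)+\eta M(1+c)\ \ge\ c+\psi(z)-\psi(h)+P_uh-z.$$

There are three cases.

- If $P_uh\le h$, then $e\ge c+P_uh-h\ge\beta$.
- If $P_uh>h$ and $c\ge\beta-\epsilon$, then $e\ge c\ge\beta-\epsilon$.
- If $P_uh>h$ and $c<\beta-\epsilon$, then $h\le r_0$ and $P_uh\ge h+\beta-c$, with $0<\beta-c\le\beta$. Hence
$$e\ge c+\psi(h+\beta-c)-\psi(h)\ge\beta-\eta\beta\,\Phi'(r_0+\beta).$$

For all small $\eta$ we therefore have $e\ge\beta-\epsilon$ everywhere. It follows that
$$\beta_l\!\left(\frac{\psi(h)}{1+\eta M}\right)\ge\frac{\beta-\epsilon-\eta M}{1+\eta M}.$$
Apply Theorem 4 to this bounded function, and let first $\eta$ and then $\epsilon$ tend to zero.

For the last assertion take $\Phi(r)=(1+r)\log(1+r)$. With $Y=1+h(X_1)$, the inequality $\log v\le v-1$ gives
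$$P_u\Phi(h)-\Phi(P_uh)=E\Big[Y\log\frac{Y}{EY}\Big]\le\frac{\operatorname{Var}Y}{EY}\le M(1+c).\qquad■$$

For example, consider any model on $\mathbb Z_+^N$ with bounded jumps and cost $|x|=\sum_ix_i$. Every nonnegative cubic polynomial that grows at least like a positive multiple of $|x|^3$ satisfies (i) and (9). Its lower bound is therefore valid for all policies.

The last factor in (9) cannot be raised to any power greater than one. Fix $\epsilon>0$, and let $a_{-1}=0$, $a_n=(n+1)^{-2-\epsilon}$ and $m_n=a_{n-1}+a_n$. Let a chain on $\mathbb Z_+$ move up from $n$ with probability $a_n/m_n$ and down otherwise. Its invariant probability is proportional to $m_n$, so $c(n)=n$ is integrable. Choose $\beta>\pi(c)$ and set
$$h(0)=0,\qquad h(n+1)-h(n)=\frac1{a_n}\sum_{k\le n}m_k(\beta-k)^+.$$
Then $c+Ph-h=\max\{n,\beta\}$ and (i) holds, but $\beta$ is a false lower bound. Here $Ph\ge h$, $h$ has order $n^{3+\epsilon}$, and the conditional variance is $O(n^{4+2\epsilon})$. So (9) holds with its last factor raised to the power $1+\epsilon/3$.

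**Summary.** These results combine as follows.

1. Theorem 1 bounds the cost of a given stationary policy. If that policy has an ergodic invariant probability and integrable cost, the bound can be made arbitrarily accurate on a full set.
2. Theorem 4 or Theorem 6 gives a lower bound for all policies. Under the hypotheses of Corollary 5, it can be made arbitrarily close to $J^*$.
3. When both statements apply and $J^*>0$, the ratio $\beta_u/\beta_l$ can be made arbitrarily close to $\pi(c)/J^*$.

## 3 Example: A Multiclass Queue with Batch Arrivals

We illustrate Theorem 6 on the queue of [4], now with batch arrivals that need only have finite variance. Bounds of this kind also follow from work conservation. Our purpose is to show the side condition being checked in a case where that of [4] fails.

The state is $x\in\mathbb Z_+^N$ and the cost is $|x|$. In each slot the server selects a class $u$. If $x_u>0$, one job of that class leaves with probability $\sigma_u\in(0,1]$, and otherwise the server idles. A batch $A\in\mathbb Z_+^N$ then arrives. Batches are identically distributed and independent of the past and of the service outcome. A policy is *non-idling* if it selects a nonempty class whenever there is one.

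Let $\lambda_i=EA_i$, $y(x)=\sum_ix_i/\sigma_i$ and $\rho=Ey(A)$. Write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme service probabilities.

**Theorem 7.** *Suppose $0<\rho<1$ and $E|A|^2<\infty$, and let*
$$\beta_0=\frac{E[y(A)^2]+\sum_i\lambda_i/\sigma_i^2-2\rho^2}{2(1-\rho)}.$$
*From every initial state, every policy has $J^-\ge\sigma_{\min}\beta_0$, and every non-idling policy has $J^+\le\sigma_{\max}\beta_0$. Each non-idling policy is therefore within a factor $\sigma_{\max}/\sigma_{\min}$ of optimal.*

**Proof.** Note that $\beta_0>0$, since $E[y(A)^2]\ge\rho^2$ and $\sum_i\lambda_i/\sigma_i^2\ge\rho>\rho^2$. Define
$$g(x)=\frac1{2(1-\rho)}\left(y(x)^2+\sum_i\Big(\frac1{\sigma_i}-2\rho\Big)\frac{x_i}{\sigma_i}\right).$$
The bracket is at least $y^2-y$, and $y$ is either zero or at least one. So $g\ge0$.

Let $I=1_{\{x_u>0\}}$. The decrease in $y$ due to service has mean $I$ and second moment $I/\sigma_u$. The linear term of $g$, which differs from that in [4], cancels this dependence on $\sigma_u$. Expanding the square gives
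$$P_ug-g=\beta_0-y+\frac{(1-I)\,y}{1-\rho}.\tag{10}$$
We also have $\sigma_{\min}y\le c\le\sigma_{\max}y$.

Under a non-idling policy the last term of (10) vanishes, so $c+\sigma_{\max}(P_ug-g)\le\sigma_{\max}\beta_0$. Summing expectations and using $g\ge0$ proves the upper bound.

For the lower bound take $h=\sigma_{\min}g$. By (10), $c+P_uh-h\ge\sigma_{\min}\beta_0$ for every action. Condition (i) of Theorem 6 holds because the sublevel sets of $c$ are finite.

To verify (ii), put $L=1+|A|$ and $h_1=h(X_1)$. The function $1+h$ is quadratic and comparable to $(1+|x|)^2$. The jump has $\ell^1$-norm at most $L$, and $(1+|X_1|)/(1+|x|)$ lies in $[1/2,L]$. Hence, for some constant $C>0$,
$$|h_1-h|\le C(1+c)L^2,\qquad\left|\log\frac{1+h_1}{1+h}\right|\le Z:=C+2\log L.$$
By dominated convergence, choose $r_j\ge2^j$ with $E[L^2\min\{1,Z/r_j\}]\le2^{-j}$. Define
$$G(r)=\sum_{j\ge1}\min\{1,r/r_j\},\qquad\Phi(r)=\int_0^rG(\log(1+s))\,ds.$$
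The function $G$ is continuous, nondecreasing, subadditive and unbounded, and $E[L^2G(Z)]\le1$. In particular $|\Phi'(h_1)-\Phi'(h)|\le G(Z)$. Convexity gives
$$\Phi(h_1)\le\Phi(h)+\Phi'(h)(h_1-h)+C(1+c)L^2G(Z).$$
Taking expectations and using convexity once more,
$$P_u\Phi(h)\le\Phi(P_uh)+C(1+c).$$
This proves (ii), and Theorem 6 gives the lower bound. ■

If $A$ has no finite moment of order greater than two, then $P_u(h^{1+\epsilon})=\infty$ at every state for every $\epsilon>0$. The condition of [4] then fails for this $h$ under every policy.

## 4 Conclusion

Replacing the power condition of [4] by a guard gives a one-step criterion with a converse. For any chain with an invariant probability and an integrable cost, it yields arbitrarily accurate two-sided bounds outside a null set. Under ergodicity and minorization it yields exact ones. With finitely many actions and costs with integrable negative part, its best lower bound is the limiting cost of a problem with expensive resets. The random walk example shows that this value can lie strictly below the true average cost, so the method is not complete for every chain.
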